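\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\Roman{section}.\arabic{subsection}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\M}{\mathbf M}
\newcommand{\E}{\mathbf E}
\newcommand{\PP}{\mathbf P}
\newcommand{\one}{\mathbf 1}
\newcommand{\LL}{\mathcal L}
\newcommand{\eps}{\varepsilon}

\title{\bf Marginal Stability of Positive Channels at the Reconstruction
Threshold, with a Square-Root Law for Strongly Asymmetric Ising Models
at Large Degree}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\textbf{Keywords:} Reconstruction on trees; Kesten--Stigum bound;
discontinuous phase transition; critical exponents

\medskip
\noindent\textbf{\large Abstract}

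\smallskip\noindent
For many channels on the $d$-ary tree, reconstruction begins strictly below
the Kesten--Stigum bound. We show that the bound becomes exact once the process
is conditioned on its tail $\sigma$-field. For every finite channel with
positive entries and every $d\ge2$, the conditional Kesten--Stigum parameter is
at most $1$, and it equals $1$ on the whole boundary of the reconstruction
region. At a threshold strictly below the classical bound, the limiting
information jumps and then grows at least as fast as a square root. For the
asymmetric Ising model with fixed stationary law, $\pi_1\pi_2<1/6$ and $d$
large, we obtain exact asymptotics. The growth above the threshold has exponent
$1/2$, the convergence at the threshold has rate $1/n$, and at distance $\eps$
below the threshold the information stays near its critical value for order
$\eps^{-1/2}$ generations.

\section{Introduction}

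\subsection{Basic definitions}

Consider the tree with root $\rho$ in which each vertex has $d\ge2$ children.
Let $\M$ be a stochastic matrix on $\{1,\dots,q\}$, $q\ge2$.
\emph{All channels in this paper have strictly positive entries.} Write $\pi$
for the stationary row vector of $\M$, $\one$ for the all-ones column vector,
and $\theta$ for an eigenvalue of second largest modulus. The spin
$\sigma_\rho$ has law $\pi$, and each child independently draws its spin from
the row of $\M$ indexed by its parent's spin. We measure what the spins
$\sigma(n)$ of generation $n$ reveal about the root by
\[
x_n=x_n(\M)=\sum_{i=1}^q\frac1{\pi_i}\,
\E\big(\PP(\sigma_\rho=i\mid\sigma(n))-\pi_i\big)^2 .
\]
This sequence decreases to a limit $x_\infty$.

\begin{definition}
The channel is \emph{solvable} if $x_\infty>0$, and it has
\emph{non-reconstruction} otherwise. Put $\M_t=t\M+(1-t)\one\pi$. The channel
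$\M$ is \emph{critical} if $\M_t$ has non-reconstruction for $0\le t<1$ and is
solvable for all $t>1$ close to $1$.
\end{definition}

This agrees with the usual definition of solvability by total variation
distance~\cite{Mo}. The main examples have the form
\begin{equation}\label{model}
\M=\theta I+(1-\theta)\one\pi ,
\end{equation}
and for them passing to $\M_t$ replaces $\theta$ by $t\theta$. Uniform $\pi$
gives the Potts model. The case $q=2$ is the asymmetric Ising model and covers
all binary channels. The asymmetry parameter of Liu and Ning~\cite{LN} is
$\Delta=(1-\theta)(\pi_2-\pi_1)$, so their condition $\Delta^2>(1-\theta)^2/3$
reads $\pi_1\pi_2<1/6$.

\begin{definition}
Let $\mathcal T$ be the tail $\sigma$-field of the spins, and set
\[
\chi_n=\sum_{|v|=n}\ \sum_{i,j}\E\Big[\mathbf{Cov}\big(1_{\{\sigma_\rho=i\}},
1_{\{\sigma_v=j\}}\mid\mathcal T\big)^2\Big].
\]
The \emph{conditional Kesten--Stigum parameter} is
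$\Lambda(\M)=\lim_n\chi_n^{1/n}$.
\end{definition}

Without the conditioning, this limit would be $d|\theta|^2$.

\subsection{Background}

Kesten and Stigum~\cite{KS} give solvability when $d|\theta|^2>1$. This bound
is the threshold for symmetric and nearly symmetric binary
channels~\cite{BRZ,BCMR}. Recent preprints prove the same at every degree for
the three-state and the ferromagnetic four-state Potts models~\cite{O3,O4}. In
the symmetric binary case the information vanishes linearly at the
threshold~\cite{GRP}.

Mossel~\cite{Mo} found channels that are solvable below the bound, and
Sly~\cite{Sly} showed that this happens for Potts models with $q\ge5$. Liu and
Ning~\cite{LN} obtained the same conclusion for binary channels with
$\pi_1\pi_2<1/6$, from the sign of the factor $1-6\pi_1\pi_2$ in an expansion
around the uninformative fixed point. They also studied the large-degree limit
of the threshold~\cite{LN2}. A transition below the bound is necessarily
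discontinuous, as follows from the work of Janson and Mossel~\cite{JM}. An
expansion around the uninformative fixed point therefore does not describe it.

Statistical physics makes precise predictions here. M\'ezard and
Montanari~\cite{MM} identified the reconstruction threshold with the dynamical
glass transition. At that transition the pure states should be marginally
stable, the order parameter should have a square-root singularity after its
jump, and the point-to-set correlation length should diverge with exponent
$1/2$; see~\cite{MS,PR,RSZ}. Such behavior can be computed when hard
constraints reduce the recursion to a single real variable, as in bootstrap
percolation~\cite{CLR}. For a positive channel the recursion acts on
probability measures, and its critical fixed point is not explicit. We know of
no earlier proof of these predictions for a positive channel at finite degree.

\subsection{Main results}

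The first theorem establishes marginal stability: every reconstruction
threshold is a Kesten--Stigum threshold of the conditioned process.

\begin{theorem}\label{T1}
For every positive channel and every $d\ge2$, the limit $\Lambda$ exists and
$\Lambda\le1$. Under non-reconstruction, $\Lambda=d|\theta|^2$. If $\M$ is a
limit both of solvable channels and of channels with non-reconstruction, then
$\Lambda(\M)=1$.
\end{theorem}

\begin{theorem}\label{T2}
Let $d\ge2$ and let $\M$ be a positive critical channel with $d|\theta|^2<1$.
Then $x_\infty(\M)>0$, and there is $c>0$ such that, for all $t>1$ close
to~$1$,
\[
x_\infty(\M_t)-x_\infty(\M)\ge c\sqrt{t-1}.
\]
\end{theorem}

For binary and Potts channels, two constants govern the behavior on both sides
of the threshold.

\begin{theorem}\label{T3}
Let $d\ge2$ and let $\M$ be a positive binary or Potts channel with
$\Lambda(\M)=1$ and $x_*:=x_\infty(\M)>0$. Put
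$n_\delta(t)=\inf\{n:x_n(\M_t)<x_*-\delta\}$. There are $\alpha>0$ and
$\beta\ge0$ such that, for every sufficiently small $\delta>0$,
\begin{align}
\lim_{t\downarrow1}\frac{x_\infty(\M_t)-x_*}{\sqrt{t-1}}
 &=\sqrt{\alpha/\beta},\label{above}\\
\lim_{n\to\infty}n\,\big(x_n(\M)-x_*\big)&=1/\beta,\label{at}\\
\lim_{t\uparrow1}\sqrt{1-t}\;n_\delta(t)
 &=\int_{-\infty}^{\infty}\frac{dy}{\alpha+\beta y^2}.\label{below}
\end{align}
If $\beta=0$, all three limits are $+\infty$.
\end{theorem}

The hypotheses hold at every critical binary or Potts channel with
$d\theta^2<1$. Since a monotone function has a finite derivative almost
everywhere, \eqref{above} also shows that in these two families $\Lambda<1$ for
almost every $\theta$.

The last theorem proves $\beta>0$ at large degree throughout the range of
asymmetry in which~\cite{LN} showed the classical bound to fail.

\begin{theorem}\label{T4}
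Fix $\pi=(\pi_1,\pi_2)$ with $0<\pi_1\pi_2<1/6$, and fix the sign of $\theta$
in~\eqref{model}. There is $D(\pi)$ such that the following holds for
$d>D(\pi)$. The reconstruction threshold $\theta_c$ satisfies $d\theta_c^2<1$.
It is the only solution of $\Lambda=1$ with this sign and with $d\theta^2\le1$.
At $\theta_c$ we have $x_*>0$ and $\beta>0$, so the limits
\eqref{above}--\eqref{below} are positive and finite.
\end{theorem}

We do not prove $\beta>0$ for small $d$ or for the Potts model. In those cases
Theorem~\ref{T3} gives lower bounds of the predicted orders, and the three
matching upper bounds are each equivalent to $\beta>0$.

\section{Main ideas of the proof}

We expand the recursion for the law of the posterior around its limit, although
that limit is unknown. Many of the laws involved are comparable in Blackwell's
convex order~\cite{Bl}. For two comparable laws, Zolotarev's second-order
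distance~\cite{Zo} is a difference of variances, so one moment controls every
remainder term. The linear part of the expansion has spectral radius $\Lambda$.
If $\Lambda>1$, the recursion could not converge to its limit from above. If
$\Lambda<1$, the limit would survive small changes of the channel. This gives
Theorem~\ref{T1}, and the other results come from the quadratic term.

\subsection{Notations}

For $r\in\mathbb R^q$ put $\langle r\rangle=\sum_i\pi_ir_i$ and
$|r|^2=\sum_i\pi_ir_i^2$. The coordinatewise product is written $r\circ r'$.
Let
\[
S=\{r\ge0:\langle r\rangle=1\},\qquad g(r)=|r-\one|^2 .
\]
Test functions $f$ on $S$ are smooth up to the boundary. We extend them to
nonzero vectors $y\ge0$ by $f(y)=\langle y\rangle f(y/\langle y\rangle)$. The
extension preserves convexity and turns affine functions into linear ones. With
derivatives taken along $S$, set
\[
|f|_k=\max_{2\le j\le k}\ \sup_S\|\nabla^jf\| .
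\]

Let $\mathcal P$ be the set of probability measures on $S$ with mean $\one$,
and write $\mu f=\int f\,d\mu$. We write $\nu\preceq\mu$ if $\nu f\le\mu f$ for
all convex $f$, and we put
\[
\|\mu-\nu\|=\sup\{|\mu f-\nu f|:|f|_2\le2\}.
\]
By the Arzel\`a--Ascoli theorem this metrizes weak convergence on the compact
set $\mathcal P$. The functions $\frac12|f|_2\,g\pm f$ are convex, and this has
two consequences. First,
\begin{equation}\label{order}
\|\mu-\nu\|=\mu g-\nu g\qquad\text{if }\nu\preceq\mu ,
\end{equation}
so monotone sequences in $\mathcal P$ converge. Second, any linear operator
$\mathcal K$ that preserves convexity satisfies
\begin{equation}\label{opnorm}
|\mathcal Kf|_2\le\tfrac12|\mathcal Kg|_2\,|f|_2 .
\end{equation}
Until Section~\ref{high}, the constants $c,C>0$ and those implied by $O(\cdot)$
and $\asymp$ may depend on $\M$ and~$d$.

\subsection{Preparations}

Let $\mu_n\in\mathcal P$ be the law of
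$\big(\PP(\sigma_\rho=i\mid\sigma(n))/\pi_i\big)_i$, so that $x_n=\mu_ng$. The
law $\mu_0$ is carried by the vertices of $S$ and is the largest element of
$\mathcal P$. The smallest is $\delta_\one$. Define
$\Phi:\mathcal P\to\mathcal P$ by
\begin{equation}\label{Phi}
(\Phi\mu)f=\int f(\M r_1\circ\dots\circ\M r_d)\,\mu(dr_1)\cdots\mu(dr_d),
\end{equation}
and let $\Phi_t$ be the same map for $\M_t$.

\begin{lemma}\label{basic}
We have $\mu_{n+1}=\Phi\mu_n$. The map $\Phi$ preserves $\preceq$, and
$\Phi_t\mu$ is increasing in $t\ge0$. The laws $\mu_n$ decrease to a fixed
point $\mu_*$, which is supported on vectors $r\ge c\one$. Finally,
$x_\infty(\M_t)\downarrow x_\infty(\M)$ as $t\downarrow1$.
\end{lemma}

\begin{proof}
By homogeneity, $\mu_nf$ is the sum over configurations $\omega$ of $f$
evaluated at the likelihood vector
$\big(\PP(\sigma(n)=\omega\mid\sigma_\rho=i)\big)_i$. If the subtrees of the
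children have likelihood vectors $y_1,\dots,y_d$, then the root has likelihood
vector $\M y_1\circ\dots\circ\M y_d$. This proves the recursion.

For convex $f$, the function $f(y_1\circ\dots\circ y_d)$ is convex in each
$y_j$, so $\Phi$ preserves $\preceq$. On $S$ we have
$\M_tr=\one+t(\M r-\one)$. The $\mu$-integral of a convex function of this
vector is convex in $t$, and it is minimal at $t=0$ by Jensen's inequality.
Applying this in one variable at a time gives monotonicity in $t$.

Since $\mu_1\preceq\mu_0$, the sequence $\mu_n$ decreases, and its limit is
fixed by continuity of $\Phi$. The support statement follows from
$c\one\le\M r\le C\one$ on $S$. The function
$x_\infty(\M_t)=\inf_nx_n(\M_t)$ is nondecreasing and upper semicontinuous,
hence right continuous.
\end{proof}

Stationarity was not used to derive the recursion. If $\M$ is replaced by
another channel while the root law $\pi$ and the set $S$ are kept,
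\eqref{Phi} still gives the law of the posterior. Non-reconstruction still
means convergence to $\delta_\one$.

\section{Moment recursion}

\subsection{Linearized recursion}

Replacing $\nu$ by $\mu$ in one factor of \eqref{Phi} at a time gives
\begin{equation}\label{tele}
(\Phi\mu-\Phi\nu)f=(\mu-\nu)\LL_{\mu,\nu}f,
\end{equation}
where
\[
\LL_{\mu,\nu}f(r)=\sum_{j=0}^{d-1}\int f(\M r\circ\M r_2\circ\dots\circ\M r_d)
\,\big(\mu^{\otimes j}\otimes\nu^{\otimes(d-1-j)}\big)(dr_2\cdots dr_d).
\]
These operators preserve convex functions and affine functions. Put
\[
\LL=\LL_{\mu_*,\mu_*},\qquad a_n=\tfrac12|\LL^ng|_2 .
\]
By \eqref{opnorm}, $a_{n+k}\le a_na_k$.

\begin{lemma}\label{linear}
The following hold for $n\ge1$, with constants independent of $n$.
\begin{enumerate}
\item[(a)] $|\LL^nf|_k\le C_k\,a_n|f|_k$ for every $k\ge2$.
\item[(b)] If the support of $\nu\in\mathcal P$ spans $\mathbb R^q$, then
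$(\nu-\delta_\one)\LL^ng\ge c_\nu a_n$ with $c_\nu>0$.
\item[(c)] $\chi_n\asymp a_n$. Hence $\Lambda=\lim a_n^{1/n}$ exists and
$a_n\ge\Lambda^n$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $B_1,\dots,B_n$ be independent diagonal matrices whose diagonals are
distributed as $\M r_2\circ\dots\circ\M r_d$ under $\mu_*^{\otimes(d-1)}$. With
$A=B_1\M\cdots B_n\M$ we have $\LL^nf(r)=d^n\,\E f(Ar)$. Define
\[
z=\langle A\one\rangle,\qquad \bar r=A\one/z,\qquad
m(r)=\langle Ar\rangle/z,\qquad Nr=Ar/z-m(r)\bar r .
\]
The last factor of $A$ is $\M$, so $c\le m\le C$ on $S$ and $\|N\|\le C$,
uniformly in $n$. Also $N\one=0$, and
\begin{equation}\label{persp}
f(Ar)=z\,m(r)\,f\Big(\bar r+\frac{Nr}{m(r)}\Big).
\end{equation}
Put $\tilde a_n=d^n\,\E[z\|N\|^2]$.

Subtract from $f$ its tangent affine function at $\bar r$. This changes
\eqref{persp} by a linear function of $r$. Afterwards $f$ and $\nabla f$, at
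the point appearing in \eqref{persp}, are $O(|f|_2\|N\|^2)$ and
$O(|f|_2\|N\|)$. Every derivative of $Nr/m(r)$ is $O(\|N\|)$. The chain rule
therefore gives $|\LL^nf|_k\le C_k\tilde a_n|f|_k$.

For $f=g$ the same subtraction leaves $z|Nr|^2/m(r)$, which vanishes at $\one$.
If the support of $\nu$ spans $\mathbb R^q$, then
$\int|Nr|^2d\nu\ge c_\nu\|N\|^2$, and so
$(\nu-\delta_\one)\LL^ng\ge c_\nu'\tilde a_n$. Taking $\nu=\mu_0$, the two
estimates show that $a_n\asymp\tilde a_n$. This proves (a) and (b).

For (c), fix $v$ with $|v|=n$ and condition on a later generation. Consider the
normalized likelihood vectors of the subtrees that branch off the path from
$\rho$ to $v$, together with the vector $r$ of the subtree of $v$. Apply Bayes'
rule and let the generation tend to infinity, using backward martingale
convergence. The limiting vectors have joint density
$\langle Ar\rangle\asymp z$ with respect to a product of copies of $\mu_*$, and
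\[
J_{ij}:=\PP(\sigma_\rho=i,\sigma_v=j\mid\mathcal T)
=\frac{\pi_iA_{ij}r_j}{\langle Ar\rangle}.
\]
For any joint law $J$, the norm of the covariance matrix is comparable to the
largest absolute $2\times2$ minor of $J$. Indeed, the $(i,j)$ covariance is
$\sum_{k,l}(J_{ij}J_{kl}-J_{il}J_{kj})$, and $J$ is a rank-one matrix plus the
covariance matrix. Since $c\one\le r\le C\one$, replacing $r$ by $\one$ changes
each minor by a factor bounded above and below. For $r=\one$ the covariance is
$\pi_iN_{ij}$. Thus $\chi_n\asymp\tilde a_n$. The remaining claims follow from
submultiplicativity.
\end{proof}

A positive matrix maps the nonnegative cone to a set of finite diameter in
Hilbert's projective metric, and it contracts that metric strictly~\cite{Bi}.
Positive diagonal matrices are isometries. Hence there is $\kappa<1$ with
\begin{equation}\label{birk}
\|N\|\le C\kappa^n .
\end{equation}

\subsection{Main expansion}

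For a test function $f$ define
\begin{align*}
Gf&=\int\nabla(\LL f)(r)[r-\one]\,\mu_*(dr),\\
Q_f(r_1,r_2)&=\binom d2\int f(\M r_1\circ\dots\circ\M r_d)\,
\mu_*(dr_3)\cdots\mu_*(dr_d).
\end{align*}
If $f$ is convex then so is $\LL f$, and therefore
\begin{equation}\label{force}
Gf\ge(\mu_*-\delta_\one)\LL f .
\end{equation}

\begin{lemma}\label{expand}
Let $\nu\in\mathcal P$, $\gamma=\nu-\mu_*$ and $t=1+\eps$ with $|\eps|$ small.
Then
\[
(\Phi_t\nu-\mu_*)f=\gamma\LL f+\eps\,Gf+(\gamma\otimes\gamma)Q_f
+O\Big(|f|_6\big(\|\gamma\|^3+|\eps|\,\|\gamma\|+\eps^2\big)\Big),
\]
and $|(\gamma\otimes\gamma)Q_f|\le C|f|_6\|\gamma\|^2$.
\end{lemma}

\begin{proof}
Every term vanishes for affine $f$, so assume that $f$ and $\nabla f$ vanish at
$\one$. The vectors $\M_tr_j$ have coordinates bounded away from zero. Hence
all derivatives up to order six of $f(\M_tr_1\circ\dots\circ\M_tr_d)$ in
$(t,r_1,\dots,r_d)$ are $O(|f|_6)$.

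Expand $(\mu_*+\gamma)^{\otimes d}$. Each factor $\gamma$ contributes a factor
$\|\gamma\|$ at the cost of two derivatives in its variable. We use this for at
most three factors and bound the others by their total variation. Terms with
three or more factors $\gamma$ are then $O(|f|_6\|\gamma\|^3)$. In the terms
with one or two such factors, setting $t=1$ costs $O(|f|_6|\eps|\|\gamma\|)$
and leaves $\gamma\LL f$ and $(\gamma\otimes\gamma)Q_f$. The remaining term is
$(\Phi_t\mu_*)f$. Since $\M_tr=\M(r+\eps(r-\one))$, it equals
$\mu_*f+\eps Gf+O(|f|_6\eps^2)$.
\end{proof}

\section{Marginal stability at the threshold}

\subsection{A stability estimate}

\begin{lemma}\label{stable}
Suppose $\lim a_n^{1/n}<1$. There is $k$ with the following property. For every
sufficiently small $\delta>0$ and every channel $\M'$ close enough to $\M$,
depending on $\delta$, the $k$th iterate of its map $\Phi'$ sends the ball
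$\{\nu:\|\nu-\mu_*\|\le\delta\}$ into itself and is $\frac12$-Lipschitz there.
\end{lemma}

\begin{proof}
Choose $k$ with $a_k<1/4$. By \eqref{tele},
$(\Phi'^k\mu-\Phi'^k\nu)f=(\mu-\nu)\mathcal Kf$, where $\mathcal K$ is a
product of $k$ operators that preserve convexity. The Hessian of $\mathcal Kg$
is a finite sum of integrals of jointly continuous functions over compact sets.
Thus $|\mathcal Kg-\LL^kg|_2\to0$ as $(\mu,\nu,\M')\to(\mu_*,\mu_*,\M)$. Near
this point \eqref{opnorm} bounds the Lipschitz ratio by
$\frac12|\mathcal Kg|_2\le\frac12$. Finally,
$\|\Phi'^k\mu_*-\mu_*\|\le\delta/2$ when $\M'$ is close enough to $\M$.
\end{proof}

\subsection{Proof of Theorem~\ref{T1}}

The limit exists by Lemma~\ref{linear}. Under non-reconstruction
$\mu_*=\delta_\one$, so $A=\M^n$, $z=1$ and $N=\M^n-\one\pi$. This gives
$\Lambda=d|\theta|^2$.

Suppose that $\Lambda>1$. We adapt the standard argument for instability by
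linearization, as in~\cite{He}. Choose
$1<\lambda_1<\Lambda<\lambda_2<\lambda_1^2$. The sequence $a_n\lambda_1^{-n}$
is unbounded, so there are arbitrarily large $n$ with
\[
a_k\le a_n\lambda_1^{k-n}\qquad(0\le k\le n).
\]
For such an $n$ and a small fixed $\delta>0$, put
\[
\nu_0=\mu_*+\frac{\delta}{a_n}(\mu_0-\mu_*),\qquad
\gamma_k=\Phi^k\nu_0-\mu_*,\qquad\zeta_k=\gamma_kg .
\]
Since $\mu_*\preceq\Phi^k\nu_0\preceq\mu_k$, we have
$\|\gamma_k\|=\zeta_k\le x_k-x_\infty$. Apply Lemma~\ref{expand} at step $j$
with $f=\LL^{k-1-j}g$, use Lemma~\ref{linear}(a), and sum over $j$:
\begin{equation}\label{duhamel}
|\zeta_k-\gamma_0\LL^kg|\le C\sum_{j<k}\lambda_2^{k-j}\zeta_j^2 .
\end{equation}
Here $\gamma_0\LL^kg\le C_0\delta\lambda_1^{k-n}$. If
$\zeta_j\le2C_0\delta\lambda_1^{j-n}$ for all $j<k$, the right side of
\eqref{duhamel} is at most $C_1\delta^2\lambda_1^{2(k-n)}$, because
$\lambda_2<\lambda_1^2$. For $\delta\le C_0/C_1$, induction gives both bounds
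for all $k\le n$.

Each $r$ in the support of $\mu_*$ has the form $c\one+(1-c)r'$ with $r'\in S$.
Hence $(\mu_0-\mu_*)f\ge c(\mu_0-\delta_\one)f$ for convex $f$, and
Lemma~\ref{linear}(b) gives $\gamma_0\LL^ng\ge c_1\delta$. Therefore
\[
x_n-x_\infty\ge\zeta_n\ge c_1\delta-C_1\delta^2
\]
for arbitrarily large $n$. For small $\delta$ this contradicts
$x_n\to x_\infty$. Thus $\Lambda\le1$.

Now suppose that $\Lambda<1$, and take a ball as in Lemma~\ref{stable}. Some
$\mu_n$ lies in its interior. For $\M'$ near $\M$, the law $\Phi'^n\mu_0$ lies
in the ball too, and so does the limit $\mu_*'$ of its iterates. If
$\mu_*\ne\delta_\one$, we choose the ball to exclude $\delta_\one$, and all
nearby channels are solvable. If $\mu_*=\delta_\one$, then $\mu_*'$ and
$\delta_\one$ are fixed points of the same contraction, and all nearby channels
have non-reconstruction. In either case $\M$ is not a limit of channels of both
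kinds.\qed

\subsection{Proof of Theorem~\ref{T2}}

Theorem~\ref{T1} gives $\Lambda=1>d|\theta|^2$, so $\M$ is solvable.

Let $V$ be the linear span of the support of $\mu_*$. It contains $\one$. Since
$\Phi\mu_*=\mu_*$, multilinearity shows that
$\M r_1\circ\dots\circ\M r_d\in V$ whenever all $r_j\in V$. As
$\M_tr=\M(tr+(1-t)\one)$ on $S$, every $\Phi_t$ preserves the laws carried by
$S\cap V$. For the rest of this proof we replace $S$ by $S\cap V$, also in the
definitions of the norms, the order and $a_n$. The proofs of the monotonicity
statements, of Lemma~\ref{linear}(a),(b), of Lemma~\ref{expand}, and of
Lemma~\ref{stable} for $\M'=\M_t$ remain valid. One only restricts $N$ to $V$
and uses $\mu_*$ as the spanning law.

If $\lim a_n^{1/n}<1$, Lemma~\ref{stable} keeps $\Phi_t^{kn}\mu_*$ away from
$\delta_\one$ for all $n$, for some $t<1$. But
$x_{kn}(\M_t)\ge(\Phi_t^{kn}\mu_*)g$, so $\M_t$ would be solvable. This
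contradicts criticality. By submultiplicativity, $a_n\ge1$ for all $n$.

Let $t=1+\eps>1$. The laws $\Phi_t^n\mu_*$ increase to a fixed point $\nu$ of
$\Phi_t$. With $\gamma=\nu-\mu_*$ we have
\[
\|\gamma\|=\gamma g\le x_\infty(\M_t)-x_\infty(\M).
\]
Apply Lemma~\ref{expand} with $f=\LL^kg$. By \eqref{force} and
Lemma~\ref{linear},
\[
\gamma\LL^kg-\gamma\LL^{k+1}g\ge c\,\eps\,a_{k+1}-C(\|\gamma\|+\eps)^2a_k .
\]
Sum over $0\le k<n$. The sum of the left sides is at most $\gamma g$, because
$\gamma\LL^ng\ge0$. Divide by $a_1+\dots+a_n$ and let $n\to\infty$. We obtain
$C(\|\gamma\|+\eps)^2\ge c\,\eps$, which proves the theorem.\qed

\section{Critical behavior of binary and Potts channels}\label{crit}

In this section $\M$ is a binary or Potts channel with $\Lambda=1$. In
particular $\theta\ne0$. We do not yet assume $x_*>0$. In the Potts case a
function or a law is called \emph{admissible} if it is invariant under
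permutations of the states. In the binary case all functions and laws are
admissible.

\subsection{The marginal mode}

\begin{lemma}\label{harnack}
For admissible convex $f$, $n\ge1$, $r\in S$ and a unit vector $\xi$ with
$\langle\xi\rangle=0$,
\[
\nabla^2\LL^nf(r)[\xi,\xi]\ge c\,|\LL^nf|_2-C\kappa^na_n|f|_3 .
\]
For $f=g$ the last term can be omitted.
\end{lemma}

\begin{proof}
The second derivative of \eqref{persp} in direction $\xi$ is
\begin{equation}\label{hess}
\frac z{m(r)^3}\,\nabla^2f\Big(\bar r+\frac{Nr}{m(r)}\Big)[\eta,\eta],
\qquad\eta=m(r)N\xi-m(\xi)Nr .
\end{equation}
Moving the evaluation point to $\bar r$ changes this by $O(z\|N\|^3|f|_3)$, and
does not change it if $f=g$. The vector $\eta$ is bilinear and alternating in
$(r,\xi)$, so it is a linear function of $r\wedge\xi$. Thus
\[
\mathcal Q(r\wedge\xi)=d^n\,\E\big[z\,\nabla^2f(\bar r)[\eta,\eta]\big]
\]
defines a nonnegative quadratic form on $\bigwedge^2\mathbb R^q$. By
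\eqref{birk}, $\nabla^2\LL^nf(r)[\xi,\xi]$ lies between two positive constant
multiples of $\mathcal Q(r\wedge\xi)$, up to an error $O(\kappa^na_n|f|_3)$. It
suffices to show that the values $\mathcal Q(r\wedge\xi)$ are all comparable.

For $q=2$ they are equal, since $r\wedge\xi=\one\wedge\xi$. In the Potts case
with $q\ge3$, the form $\mathcal Q$ is permutation invariant. With
$T=\{\xi:\langle\xi\rangle=0\}$, the summands in
$\bigwedge^2\mathbb R^q=(\one\wedge T)\oplus\bigwedge^2T$ are inequivalent
irreducible representations of the symmetric group. By Schur's lemma they are
$\mathcal Q$-orthogonal, and $\mathcal Q(\one\wedge\xi')=b|\xi'|^2$ on $T$ for
some $b\ge0$. Hence $\mathcal Q(r\wedge\xi)\ge b$. Conversely, $\eta$ is a
combination of $N\xi$ and $N(r-\one)$ with bounded coefficients. These two
vectors correspond to $\one\wedge\xi$ and $\one\wedge(r-\one)$, so
$\mathcal Q(r\wedge\xi)\le Cb$.
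\end{proof}

\begin{lemma}\label{PF}
There is an admissible function $h$ with $\nabla^2h\ge cI$ such that $\LL h-h$
is affine. There is a linear functional $\ell$, nonnegative on convex functions
and satisfying $\ell g=\ell h=1$, such that
\[
|\LL^nf-(\ell f)h|_2\to0\qquad\text{for every admissible }f .
\]
\end{lemma}

\begin{proof}
By Lemma~\ref{harnack}, $\LL^ng-ca_ng$ is convex. Applying $\LL^k$ gives
$a_{n+k}\ge ca_na_k$, and so $ca_n\le\Lambda^n$. Thus $1\le a_n\le C$. By
Lemma~\ref{linear}(a), the Ces\`aro averages of $\LL^ng$ have a subsequence
that converges in $C^\infty$ modulo affine functions. The limit $h$ has the
stated properties.

For admissible $f$, let $c_n^-$ be the largest and $c_n^+$ the smallest number
for which
\[
f_n^-=\LL^nf-c_n^-h\qquad\text{and}\qquad f_n^+=c_n^+h-\LL^nf
\]
are convex. The intervals $[c_n^-,c_n^+]$ are nested, and $|f_n^\pm|_3$ is
bounded in $n$. Modulo affine functions,
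$\LL^kf_n^-+\LL^kf_n^+=(c_n^+-c_n^-)h$. So one of $|\LL^kf_n^\pm|_2$ is at
least $c(c_n^+-c_n^-)$. Lemma~\ref{harnack} applied to that function gives
\[
c_{n+k}^+-c_{n+k}^-\le(1-c')(c_n^+-c_n^-)+C_f\kappa^k .
\]
Let $n\to\infty$ and then $k\to\infty$. The intervals shrink to a point, which
we call $\ell f$. Clearly $\ell h=1$, and $\ell g=1$ by the construction of
$h$. In the Potts case we extend $\ell$ to all test functions by first
averaging over permutations.
\end{proof}

Since $|\ell f|\le\frac12|f|_2$, the product $\ell\otimes\ell$ acts on smooth
functions on $S^2$. The constants of Theorem~\ref{T3} are
\begin{equation}\label{constants}
\alpha=Gh,\qquad\beta=-(\ell\otimes\ell)Q_h .
\end{equation}
By \eqref{force}, $\alpha\ge(\mu_*-\delta_\one)h\ge cx_*$. The next lemma
reduces the dynamics near $\mu_*$ to one real variable.

\begin{lemma}\label{reduce}
Let $t=1+\eps$ with $|\eps|$ small, and let $\nu_0$ be admissible. Put
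\[
\gamma_n=\Phi_t^n\nu_0-\mu_*,\qquad y_n=\gamma_nh,\qquad
s_n=|y_n|+\sqrt{|\eps|}.
\]
Assume that $\|\gamma_n\|\le Ks_n$ for all $n$. Then
$|y_{n+1}-y_n|\le C_Ks_n^2$. Moreover, for each $\eta>0$ there are $k\ge1$ and
$\delta_\eta>0$, depending only on $\M,d,K,\eta$, such that
\begin{equation}\label{scalar}
|y_{n+1}-y_n-\alpha\eps+\beta y_n^2|\le\eta s_n^2,\qquad
|\gamma_ng-y_n|\le\eta s_n
\end{equation}
whenever $n\ge k$ and $s_{n-k}\le\delta_\eta$.
\end{lemma}

\begin{proof}
Lemma~\ref{expand} with $f=h$ gives
\[
y_{n+1}=y_n+\alpha\eps+(\gamma_n\otimes\gamma_n)Q_h+O_K(s_n^3),
\]
and the first claim follows. For fixed $k$ and small $s_{n-k}$, the numbers
$s_{n-k},\dots,s_n$ are therefore within a factor $2$ of each other, and
$y_n-y_{n-k}=O_{k,K}(s_n^2)$. For admissible $f$, applying Lemma~\ref{expand}
$k$ times gives $\gamma_nf=\gamma_{n-k}\LL^kf+O_{k,K,f}(s_n^2)$. Hence
\[
|\gamma_nf-y_n\,\ell f|\le Ks_n\,|\LL^kf-(\ell f)h|_2+O_{k,K,f}(s_n^2).
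\]
Choose $k$ large and then $\delta_\eta$ small. For any given finite family of
functions $f$, the right side is then an arbitrarily small multiple of $s_n$.
The functions need not be admissible, since averaging over permutations changes
neither $\gamma_nf$ nor $\ell f$.

Taking $f=g$ gives the second estimate in \eqref{scalar}. For the first,
approximate $Q_h$ in $C^4(S^2)$ by a polynomial $P$. This changes
$(\gamma_n\otimes\gamma_n)Q_h$ and $y_n^2(\ell\otimes\ell)Q_h$ by at most
$C_K\|Q_h-P\|_{C^4}s_n^2$. Since $P$ is a finite sum of products
$f_1(r_1)f_2(r_2)$, it follows that
$(\gamma_n\otimes\gamma_n)Q_h+\beta y_n^2$ is an arbitrarily small multiple
of~$s_n^2$.
\end{proof}

By \eqref{order} and the uniform convexity of $h$,
\begin{equation}\label{comparable}
\|\mu-\nu\|\asymp|\mu h-\nu h|\qquad\text{if $\mu$ and $\nu$ are comparable.}
\end{equation}
The assumption of Lemma~\ref{reduce} thus holds whenever every $\Phi_t^n\nu_0$
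is comparable with $\mu_*$.

\subsection{Proof of Theorem~\ref{T3}}

\emph{At the threshold.} Take $t=1$ and $\nu_0=\mu_0$. Then $y_n$ decreases to
$0$. As $\M$ is invertible, \eqref{hess} shows that $\LL_{\mu_n,\mu_*}g$ is
uniformly convex. By \eqref{tele}, $\mu_n\ne\mu_*$ therefore implies
$\mu_{n+1}\ne\mu_*$. Since $\mu_0\neq\mu_*$, we have $y_n>0$ for all $n$.
Lemma~\ref{reduce} gives
\[
y_{n+1}=y_n-(\beta+o(1))y_n^2,\qquad x_n-x_*\sim y_n .
\]
It follows that $\beta\ge0$ and $1/y_{n+1}-1/y_n\to\beta$, which proves
\eqref{at}. This step did not use $x_*>0$. From now on $x_*>0$, and so
$\alpha>0$.

\emph{Above the threshold.} For $t>1$, let $\nu_0$ be the limiting law of
$\M_t$. It is fixed by $\Phi_t$ and dominates $\mu_*$. Thus $y_n=y\ge0$ is
constant in $n$, and $y\to0$ as $t\downarrow1$ by Lemma~\ref{basic}. Now
\eqref{scalar} gives $\alpha\eps-\beta y^2=o(\eps+y^2)$, that is,
$\eps/y^2\to\beta/\alpha$. It also gives $x_\infty(\M_t)-x_*\sim y$. This
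proves \eqref{above}.

\emph{Below the threshold.} Let $t=1+\eps<1$. Then
\begin{equation}\label{sandwich}
\Phi_t^n\mu_*\preceq\Phi_t^n\mu_0\preceq\mu_n,\qquad
\Phi_t^n\mu_*\preceq\mu_* .
\end{equation}
In particular Lemma~\ref{reduce} applies to the orbit started at $\mu_*$.

Suppose that $\beta=0$, and fix $L>0$. Along this orbit the first $k$ steps
move $y_n$ by $O(|\eps|)$. By \eqref{scalar} with $\eta=\alpha/(L+1)^2$, each
later step has size at most $2\alpha|\eps|$ as long as
$|y_n|\le L\sqrt{|\eps|}$. By \eqref{sandwich},
$n_\delta(t)\ge L/(3\alpha\sqrt{|\eps|})$ for small $|\eps|$. As $L$ is
arbitrary, \eqref{below} follows.

Suppose that $\beta>0$. Along the orbit of $\mu_*$, the bound
$|y_{n+1}-y_n|\le Cs_n^2$ keeps $|y_n|\le\sqrt{|\eps|}$ up to time
$n_0=\lfloor c/\sqrt{|\eps|}\rfloor$. By \eqref{at},
$\|\mu_{n_0}-\mu_*\|=O(\sqrt{|\eps|})$. Hence \eqref{order} and
\eqref{sandwich} give $\|\Phi_t^{n_0}\mu_0-\mu_*\|=O(\sqrt{|\eps|})$.

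From now on take $\nu_0=\mu_0$. This orbit is decreasing, so $y_n$ is
decreasing, and \eqref{comparable} gives
\[
\|\gamma_n\|\le\|\gamma_{n_0}\|+C|y_n-y_{n_0}|\le Ks_n\qquad\text{for all }n,
\]
with $K$ independent of $t$. Thus Lemma~\ref{reduce} applies. Fix
$\eta_0\le1/2$ so small that
$\eta_0s_n^2\le\frac12(\alpha|\eps|+\beta y_n^2)$ always holds, and let
$\delta<\delta_{\eta_0}/4$.

For small $\eta<\eta_0$, put $\delta'=\min(\eta,\delta_\eta/2,\delta/4)$. For
fixed $n$, $y_n$ tends as $t\uparrow1$ to its value at $t=1$, which is positive.
So there is a fixed $n_1$ such that, for $t$ near $1$, $y_{n_1-k}<\delta'$ and
$y_{n_1}$ is bounded below by a positive constant. Let $n_2$ be the first $n$
with $y_n<-\delta'$. For $n_1\le n<n_2$, \eqref{scalar} gives
\[
\int_{y_{n+1}}^{y_n}\frac{dy}{\alpha|\eps|+\beta y^2}=1+O(\eta),
\qquad x_n(\M_t)>x_*-\delta .
\]
Thus $n_\delta(t)\ge n_2$, and summing over $n$ yields
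\[
\sqrt{|\eps|}\,n_2=(1+O(\eta))\int_{-\infty}^\infty
\frac{dy}{\alpha+\beta y^2}+o(1).
\]
From time $n_2$ up to and including the first time $n_3$ with $y_n<-3\delta$,
\eqref{scalar} holds with $\eta_0$. Each of these steps lowers $y_n$ by at
least $\beta\delta'^2/2$, so $n_3-n_2$ stays bounded as $t\uparrow1$. Also
$x_{n_3}(\M_t)-x_*\le y_{n_3}+s_{n_3}/2<-\delta$, so $n_\delta(t)\le n_3$.
Letting $\eta\to0$ proves \eqref{below}.\qed

\section{High degree discussion}\label{high}

Now $q=2$ and $p=\pi_1\pi_2<1/6$. All constants in this section depend only on
$\pi$. We parametrize $S$ by the posterior probability $u\in[0,1]$ of
state~$1$, so that $g(u)=(u-\pi_1)^2/p$.

\subsection{Gaussian approximation}

The limiting experiment is the Gaussian one used in~\cite{Sly,LN}. Let
$\sigma$ have law $\pi$, and observe a Brownian motion with drift
$1_{\{\sigma=1\}}/\sqrt p$ up to time $s$. Let $w_s$ be the posterior
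probability that $\sigma=1$. Given $\sigma$, the log-likelihood ratio is normal
with mean $\pm s/(2p)$ and variance $s/p$. By It\^o's formula, $w_s$ is a
diffusion started at $\pi_1$ with generator
\[
\mathcal Af(w)=\frac{w^2(1-w)^2}{2p}f''(w).
\]
Put $\varphi(s)=\E g(w_s)$ and $v_s=w_s(1-w_s)$. Then
\begin{equation}\label{derivs}
\varphi'(s)=\E\mathcal Ag(w_s)=\frac{\E v_s^2}{p^2},\qquad
\varphi''(s)=\E\mathcal A^2g(w_s)=\frac{\E[v_s^2(1-6v_s)]}{p^3}.
\end{equation}
In particular $\varphi(0)=0$, $\varphi'(0)=1$ and $\varphi''(0)=(1-6p)/p>0$.
The factor $1-6\pi_1\pi_2$ of~\cite{LN} appears in \eqref{derivs} with the
posterior in place of the prior. We show that its weighted average changes sign
at most once.

\begin{lemma}\label{shape}
If $0\le s_1<s_2$ and $\varphi''(s_1)\le0$, then $\varphi''(s_2)<0$.
\end{lemma}

\begin{proof}
Put $\tau=s/p$ and $y_0=\log(\pi_1/\pi_2)\ne0$. Let $\phi_\tau$ be the centered
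normal density of variance $\tau$. The log-odds $y$ of $w_s$ have density
\[
2\sqrt p\,e^{-\tau/8}\cosh(y/2)\,\phi_\tau(y-y_0),
\]
and $v_s=1/(4\cosh^2(y/2))$. Up to a positive constant, therefore,
\[
\varphi'(s)\propto e^{-\tau/8}\int\phi_\tau(y-y_0)\cosh^{-3}(y/2)\,dy .
\]
By the beta integral, the Fourier transform of $\cosh^{-3}(y/2)$ at $\xi$ is
proportional to
\[
\frac{|\Gamma(3/2+i\xi)|^2}{\Gamma(3/2)^2}
=\prod_{j\ge0}\Big(1+\frac{\xi^2}{(j+3/2)^2}\Big)^{-1}=\E e^{-\xi^2U/2}.
\]
Here $U$ is a sum of independent exponential variables with rates
$(j+3/2)^2/2$. Thus $\cosh^{-3}(y/2)\propto\E\phi_U(y)$, a case of the mixture
representation in~\cite{BKS}. Tilting the law of $U$ by $e^{U/8}$ changes the
rates to $(j+1)(j+2)/2$. Let $\psi$ be the density of the tilted law. It is
log-concave, since convolution and weak limits preserve log-concavity. It is
positive on $(0,\infty)$ and zero on $(-\infty,0)$. We obtain
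\[
\varphi'(s)\propto\int_0^\infty H(\tau+u)\psi(u)\,du,\qquad
H(u)=u^{-1/2}\exp\Big(-\frac u8-\frac{y_0^2}{2u}\Big).
\]
Since $H'$ is bounded, it follows that
\[
\varphi''(s)\propto\int_\tau^\infty H'(u)\,\psi(u-\tau)\,du .
\]
We have $H'/H=(4y_0^2-4u-u^2)/(8u^2)$. So $H'>0$ on some interval $(0,u_0)$,
and $H'<0$ on $(u_0,\infty)$.

The rest is the variation-diminishing argument~\cite{Ka}. Put $\tau_i=s_i/p$.
If $\tau_2\ge u_0$, the claim is immediate. Otherwise consider
$R(u)=\psi(u-\tau_2)/\psi(u-\tau_1)$ on $(\tau_1,\infty)$. This ratio is
nondecreasing, vanishes on $(\tau_1,\tau_2)$, and is positive at $u_0$. Hence
\[
\int_{\tau_1}^\infty H'(u)\big(R(u)-R(u_0)\big)\psi(u-\tau_1)\,du<0,
\]
which says that $\varphi''(s_2)<R(u_0)\varphi''(s_1)\le0$.
\end{proof}

For $\mu\in\mathcal P$, define $\omega_k^\mu\in\mathcal P$ by \eqref{Phi} with
$k$ factors in place of $d$. It is the law of the root posterior computed from
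$k$ children.

\begin{lemma}\label{CLT}
Let $d\to\infty$ with $d\theta^2\to\lambda\le1$, and let the laws $\mu$ vary so
that $\mu g\to x$. Then $\omega_d^\mu$, $\omega_{d-1}^\mu$ and
$\omega_{d-2}^\mu$ converge weakly to the law of $w_{\lambda x}$.
\end{lemma}

\begin{proof}
Put $\xi=\theta(u-\pi_1)$. Under $\mu$ it has mean zero and variance
$p\theta^2\mu g$. One child contributes
\[
\log\frac{1+\xi/\pi_1}{1-\xi/\pi_2}
=\frac\xi p-\frac{(\pi_2-\pi_1)\xi^2}{2p^2}+O(|\theta|^3)
\]
to the log-likelihood ratio. Given the root spin, the children are independent,
with law $\mu$ tilted by $1+\xi/\pi_1$ or by $1-\xi/\pi_2$. Each contribution
is $O(|\theta|)$. Up to errors $O(|\theta|^3)$, it has mean
$\pm\theta^2\mu g/(2p)$ and variance $\theta^2\mu g/p$. Lindeberg's theorem
completes the proof, with Chebyshev's inequality used if $\lambda x=0$.
\end{proof}

\subsection{Proof of Theorem~\ref{T4}}

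For large $d$, the channel is positive whenever $d\theta^2\le2$. By
Theorem~\ref{T1} it is solvable when $d\theta^2>1$, and it has
non-reconstruction near $\theta=0$. Thus the threshold exists,
$0<d\theta_c^2\le1$, and $\Lambda=1$ at $\theta_c$.

Consider any sequence $d\to\infty$ and values $\theta$ with $d\theta^2\le1$ and
$\Lambda=1$. Section~\ref{crit} provides $h$, $\ell$ and $\beta\ge0$. Pass to a
subsequence along which $d\theta^2\to\lambda$ and $x_*\to x$, and put
$s=\lambda x$.

Adding one child with $\xi=\theta(u-\pi_1)$ to a root with posterior $w$ acts
on test functions by
\[
K_\xi f(w)=Z\,f(\tilde w),\qquad Z=1+\frac{\xi(w-\pi_1)}p,\qquad
\tilde w=w+\frac{\xi w(1-w)}{pZ}.
\]
With $\xi_i=\theta(u_i-\pi_1)$, we have
\[
\LL f(u)=d\,\omega^{\mu_*}_{d-1}K_\xi f,\qquad
Q_f(u_1,u_2)=\binom d2\omega^{\mu_*}_{d-2}K_{\xi_1}K_{\xi_2}f .
\]
Direct differentiation gives
\begin{equation}\label{Kxi}
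\partial_\xi^2K_\xi f(w)=\frac{w^2(1-w)^2}{p^2Z^3}f''(\tilde w),\qquad
\partial_\xi^2K_\xi f\big|_{\xi=0}=\frac2p\,\mathcal Af .
\end{equation}
Hence $|(\LL f)^{(j)}|\le Cd|\theta|^j|f|_j$ for $2\le j\le5$.

Since $\LL h-h$ is affine, $|h^{(j)}|\le C|\theta|\,|h|_5$ for $j=3,4,5$. For
large $d$ this gives $|h|_5\le C\sup h''$, and then the oscillation of $h''$ is
at most $C|\theta|\sup h''$. For any $f$, the number $\ell f$ lies between the
minimum and the maximum of $\frac p2f''$. As $\ell h=1$, the function $h''$
takes the value $2/p=g''$ somewhere. Therefore
\[
|h-g|_5=O(|\theta|).
\]
Now use \eqref{Kxi}, \eqref{derivs} and Lemma~\ref{CLT}. The identities
$x_*=\omega_d^{\mu_*}g$ and $h''=(\LL h)''$ give
\begin{equation}\label{tangent}
x=\varphi(s),\qquad\lambda\varphi'(s)=1 .
\end{equation}
In the same way, uniformly in $u_1,u_2$,
\begin{equation}\label{kernel}
\Big(\frac p2\Big)^2\partial_{u_1}^2\partial_{u_2}^2Q_h
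\longrightarrow\frac{\lambda^2}2\varphi''(s).
\end{equation}
By \eqref{constants}, $\beta\to-\lambda^2\varphi''(s)/2$.

We have $\lambda>0$ by \eqref{tangent}. Since $\beta\ge0$ and $\varphi''(0)>0$,
it follows that $s>0$. From \eqref{tangent} and $s=\lambda x$,
\[
\int_0^su\,\varphi''(u)\,du=s\varphi'(s)-\varphi(s)=0 .
\]
Thus $\varphi''\le0$ somewhere in $(0,s)$, and Lemma~\ref{shape} gives
$\varphi''<0$ on $[s,\infty)$. The same reasoning applies to any positive zero
of $u\varphi'(u)-\varphi(u)$. So this function has exactly one positive zero
$s_*$, and $s=s_*$. It is positive on $(0,s_*)$, so $\varphi(u)/u$ increases
there from the value $1$. This gives $\lambda=s_*/\varphi(s_*)<1$. The limits
do not depend on the subsequence, and therefore
\begin{equation}\label{limits}
d\theta^2\to\lambda=\frac{s_*}{\varphi(s_*)}<1,\qquad
x_*\to\varphi(s_*)>0,\qquad
\beta\to-\frac{\lambda^2}2\varphi''(s_*)>0 .
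\end{equation}
Taking $\theta=\theta_c$ proves every claim except uniqueness.

Suppose that for infinitely many $d$ there is another solution $\theta$ of
$\Lambda=1$, with the same sign and with $d\theta^2\le1$. Below the threshold
$\Lambda=d\theta^2<1$, so $|\theta|>|\theta_c|$. Let $\Phi$, $\mu_*$ and $h$
belong to $\theta$. Let $\mu_c\preceq\mu_*$ be the limiting law at $\theta_c$,
and put $\gamma=\mu_c-\mu_*$. By \eqref{above} at $\theta_c$, $\gamma\ne0$.
The polynomial $P(\tau)=\Phi(\mu_*+\tau\gamma)h$ satisfies
\[
P(1)-P(0)-P'(0)=(\Phi\mu_c-\mu_c)h\ge0,
\]
because $\Phi\mu_c\succeq\mu_c$. Hence $P''(\tau)\ge0$ for some
$\tau\in[0,1]$.

On the other hand, $P''(\tau)=2(\gamma\otimes\gamma)Q_h$, where $Q_h$ is now
formed with $\mu_*+\tau\gamma$ in place of $\mu_*$. By \eqref{limits}, applied
to both $\theta$ and $\theta_c$, we have
$(\mu_*+\tau\gamma)g\to\varphi(s_*)$. So \eqref{kernel} holds for this kernel
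as well, and its limit is negative. The functional $-\gamma$ is nonnegative on
convex functions and positive on $g$. It follows that $P''(\tau)<0$ for large
$d$, a contradiction.\qed

\section{Conclusion}

For positive channels on regular trees, continuous and discontinuous
reconstruction thresholds satisfy the same equation $\Lambda=1$. For binary
channels of large degree, the expression $1-6\pi_1\pi_2$ has two roles. At the
prior, its sign decides whether the Kesten--Stigum bound fails. Averaged over
the posterior at the true threshold, it is strictly negative, and this produces
the square-root law. It remains open whether $\beta>0$ for the asymmetric Ising
model at small degree and for the Potts model with $q\ge5$. By
Theorem~\ref{T3}, that inequality alone would determine all three exponents
there.

\end{document}
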